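# The Group Lasso Pruning Guarantee for Matrix Sensing Needs Order $dr^{5/3}$ Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** A smoothed group Lasso penalty makes overparameterized matrix sensing prunable. Rajaraman, Devvrit, Mokhtari and Ramchandran showed that, given $\widetilde O(dk^2r^5\kappa^2)$ Gaussian measurements, deleting the short columns of any bounded second-order stationary point $U\in\mathbb R^{d\times k}$ leaves an accurate model with exactly $r$ columns. Here $r$ and $\kappa$ are the rank and condition number of the ground truth. We determine how far this sample size can be lowered. For wide models in high dimension without noise, the worst-case answer is $\Theta(dr^{5/3}\kappa^{2/3})$ under their tuning and $\Theta(dr\kappa^{2/3})$ under the best tuning of their algorithm. Below these thresholds, and well above the $O(dr)$ measurements that convex recovery needs, the objective has a bad local minimum at every width $k>n/d$. This minimum nearly fits the data with about $n/d$ columns of nearly equal length, all nearly orthogonal to the ground truth. Both thresholds follow from one law for concave penalties $\sum_i\phi(\|Ue_i\|_2^2)$: the critical sample size is of order $dr/t_\phi^2$, where $t_\phi$ is the fixed point of $\phi'/\phi'(0)$.

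## 1 Introduction

A common way to obtain a small model is to train a large one with a sparsity penalty, delete its weak units, and fine-tune the rest. Rajaraman et al. [1] analyzed this pipeline for matrix sensing. Their guarantee covers every bounded second-order stationary point (SOSP), so it does not depend on the optimizer. Its sample size, however, is far above the $O(dr)$ that suffices for nuclear norm minimization [2]. This leads to our question:

> *How many measurements does it take for every SOSP to be prunable? Does the penalty that makes pruning possible have a statistical cost?*

The closest results concern weight decay. McRae and Zhang [3], building on Zhang [4], give sharp restricted isometry conditions for a benign landscape. Their counterexamples use specially designed operators. For Gaussian measurements they observe spurious minima numerically at intermediate widths, and leave the phenomenon open. Such minima disappear when the model is wide enough, because under weight decay a rank-deficient SOSP is globally optimal [5]. For concave penalties, the guarantees we know are sufficient conditions for stationary points to be accurate [1, 6, 7]. We know of no lower bound for the guarantee of [1] beyond the number of degrees of freedom.

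**Contributions.** Our main result is a lower bound in the Gaussian model itself (Theorem 1). A concave column penalty creates local minima that carry no information about the ground truth and survive at arbitrarily large width. With a small regularization weight, they persist up to order $dr/t_\phi^2$ measurements. For the group Lasso with smoothing parameter $\beta$, this is $dr\beta^{-2/3}$.

Our second result is a matching upper bound for wide models (Theorem 2). Together they give the sample complexity of the guarantee in [1] up to constants, both for its stated tuning and for the best tuning (Theorem 3). We also show that fine-tuning need not repair the bad minima (Theorem 4).

## 2 Setup and algorithmic framework

Let $X_\star=U_\star U_\star^T\in\mathbb R^{d\times d}$ have rank $r$, largest eigenvalue $1$ and smallest nonzero eigenvalue $1/\kappa$. Put $\bar r=\|X_\star\|_F^2\in[1,r]$. For symmetric $X$, let
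$$\mathcal A(X)=n^{-1/2}(\langle A_i,X\rangle)_{i\le n},\qquad y=\mathcal A(X_\star),$$
where the $A_i$ have independent $\mathcal N(0,1)$ entries. This is the scaling under which the isometry assumption of [1] holds. For $U=[u_1,\dots,u_k]$ with $k\ge r$, define
$$\mathcal L_{\rm emp}(U)=\|\mathcal A(UU^T)-y\|^2,\qquad \mathcal L_{\rm pop}(U)=\|UU^T-X_\star\|_F^2 .$$

We say that $\mathcal A$ has *RIP of order $s$* if $\frac12\|X\|_F^2\le\|\mathcal A(X)\|^2\le\frac32\|X\|_F^2$ for all symmetric $X$ of rank at most $s$. If $n\ge Csd$, this fails with probability exponentially small in $n$ [2].

**Regularization.** For $\lambda>0$ we study
$$f(U)=\mathcal L_{\rm emp}(U)+\lambda\sum_{i=1}^k\phi(\|u_i\|^2).$$
The penalty $\phi$ is continuous on $[0,\infty)$ and $C^3$ on $(0,\infty)$, with $\phi(0)=0$ and
$$0<-s\phi''(s)\le\phi'(s),\qquad s^2|\phi'''(s)|\le4\phi'(s)\qquad(s>0).\tag{1}$$
Thus $\phi'$ is strictly decreasing and $s\phi'(s)$ is nondecreasing. We call $\phi$ *smooth* if it is $C^2$ on $[0,\infty)$.

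**Definition.** The *critical scale* $t_\phi\in(0,1)$ is the unique solution of $\phi'(t)=t\,\phi'(0)$. If $\phi'(0)=\infty$, we set $t_\phi=0$.

The penalty of [1] is $\phi_\beta(s)=s/\sqrt{s+\beta}$, and $\beta=0$ gives the exact group Lasso. It satisfies (1), and $\frac12\le\phi_\beta'(s)\sqrt{s+\beta}\le1$. Hence $\beta/4\le t_\phi^2(t_\phi+\beta)\le\beta$, which gives
$$\beta^{1/3}/3\le t_{\phi_\beta}\le\beta^{1/3}\qquad(\beta\le1).\tag{2}$$
Two other examples are $(s+\beta)^p-\beta^p$ with $0<p<1$, and $\log(1+s/\beta)$. Their critical scales are of order $\beta^{(1-p)/(2-p)}$ and $\beta^{1/2}$.

**Greedy pruning.** The algorithm of [1] takes $\phi=\phi_\beta$ and finds an approximate SOSP with $\|U\|_{\rm op}\le3$. It deletes the columns of norm at most $2\sqrt\beta$ to obtain $U_{\rm prune}$, and then runs gradient descent on $\mathcal L_{\rm emp}$.

Below, an SOSP is exact: the gradient is zero and the Hessian is positive semidefinite. We say that the *pruning guarantee holds* if an SOSP with $\|U\|_{\rm op}\le3$ exists, and every such point satisfies the conclusions of [1]:
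$$U_{\rm prune}\text{ has exactly }r\text{ columns},\qquad\|U_{\rm prune}U_{\rm prune}^T-X_\star\|_F\le1/(2\kappa).$$
A failure at an exact SOSP is a failure for every stationarity tolerance.

**Asymptotics.** We fix the nonzero spectrum of $X_\star$ and let $d\to\infty$ with $n/d\to\alpha$. The deterministic choices of $k$, $\lambda$ and $\phi$ may depend on $d$. "With high probability" means with probability tending to one.

## 3 Concave penalties create minima that pruning cannot repair

**Theorem 1.** There is an absolute constant $c_1>0$ with the following property. Let $m=\lfloor\alpha\rfloor+1$ and $t=5\sqrt{\bar r/m}$, and suppose
$$t\le c_1,\qquad t_\phi\le c_1t,\qquad\lambda\phi'(t)\le c_1t^3.\tag{3}$$
Then with high probability there is $\widehat U\in\mathbb R^{d\times m}$ such that:

1. For every $k\ge m$, the matrix $[\widehat U,0]\in\mathbb R^{d\times k}$ is a local minimizer of $f$.
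2. $\|\widehat U^T\widehat U-tI\|_F=o(1)$ and $\|X_\star\widehat U\|_F=o(1)$.
3. $\mathcal L_{\rm emp}(\widehat U)\le111\,m\lambda^2\phi'(t)^2\le t^4\bar r$, while $\mathcal L_{\rm pop}(\widehat U)=26\bar r+o(1)$.

By part 2, every subset of the columns has population loss at least $\bar r-o(1)$. So no pruning rule can do appreciably better than the zero model.

For the group Lasso, (3) holds whenever
$$C\bar r\le n/d\le c\,\bar r\min\{\beta^{-2/3},\lambda^{-4/7}\}.$$
In particular, for $\beta=0$ and small $\lambda$, nearly interpolating bad minima exist at arbitrarily large oversampling ratios.

**Proof sketch of Theorem 1.** A rank-$m$ model has slightly more parameters than there are measurements. It can therefore fit $y$ using a subspace unrelated to $X_\star$, with eigenvalues of order $\sqrt{\bar r/m}$. Points of this shape also occur in the designed examples of [3, 4].

At a stationary point of this kind, the matrix $S=\mathcal A^*(y-\mathcal A(UU^T))$ has eigenvalue $\lambda\phi'(t)/2$ on the active columns. The missed signal gives $S$ a larger eigenvalue, of order $\lambda\phi'(t)/t$. A zero column can grow toward the signal only if this exceeds $\lambda\phi'(0)/2$. That comparison defines $t_\phi$.

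To prove that such points exist, we plant one together with its residual. We show that the planted operator can be coupled to a Gaussian one at distance $O(\sqrt{\log d/d})$, and that the planted minimum survives such a perturbation. Planting, and boosting a second moment bound by concentration, are established ideas [8, 9]. Related second moment calculations appear in [10, 11]. Appendix A gives the proof.

## 4 A matching guarantee for wide models

**Theorem 2.** Let $\phi$ be smooth, and let $\mathcal A$ be any operator with RIP of order $1607r/t_\phi^2$. Suppose $k>d$ or $k>72r/(\lambda\phi'(1))$. Then every SOSP of $f$ with $\|U\|_{\rm op}\le3$, and every global minimizer, has orthogonal columns and satisfies
$$\|UU^T-X_\star\|_F\le8\lambda\phi'(0)\sqrt r.$$

The order of the isometry does not involve $k$, and its constant is $1/2$. The analysis in [1] needs order $2k$ and a constant of size $O(k^{-1/2}r^{-5/2})$.

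Theorems 1 and 2 match. Suppose $\bar r\ge r/2$ and $\lambda\phi'(0)\le t_\phi^2$. Then $\lambda\phi'(t)\le t_\phi^3$ for $t\ge t_\phi$, so (3) holds throughout $Cr\le\alpha\le cr/t_\phi^2$. Theorem 2 applies once $\alpha\ge Cr/t_\phi^2$.

**Proof sketch of Theorem 2.** A wide SOSP has a very short column, and perturbing that column bounds $S$ from above. Stationarity then allows only $O(r/t_\phi^2)$ columns of squared norm above $t_\phi$, and it limits the total mass of the others. The error is thus close enough to low rank for RIP to apply. Appendix B gives the proof.

## 5 The sample complexity of greedy pruning

The tuning of [1] is
$$\beta=\frac{c_\beta}{\kappa r},\qquad\lambda=\frac{c_\lambda}{\kappa^{3/2}\sqrt{kr}},\tag{4}$$
with small constants $c_\beta,c_\lambda>0$. We assume $c_\beta\le1/16$.

**Theorem 3.** Let $\phi=\phi_\beta$. There are constants $c,C>0$, depending only on $c_\beta$ and $c_\lambda$, such that each statement below holds with high probability. The failure statements assume $\bar r\ge r/2$.

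(a) Use the tuning (4).

- The pruning guarantee fails if $Cr\le\alpha\le c\,r^{5/3}\kappa^{2/3}$ and $k>\alpha$.
- It holds if $\alpha\ge Cr^{5/3}\kappa^{2/3}$ and $k\ge C(r\kappa)^3$.

(b) Allow any tuning.

- For every choice of $\lambda,\beta>0$, the guarantee fails if $Cr\le\alpha\le c\,r\kappa^{2/3}$ and $k>\alpha$.
- For $\beta=1/(16\kappa)$ and $\lambda=\beta^{3/2}/(2\sqrt r)$, it holds if $\alpha\ge Cr\kappa^{2/3}$ and $k\ge C(r\kappa)^{3/2}$.

The spectrum $(1,\dots,1,1/\kappa)$ has $\bar r\ge r/2$ for all $r\ge2$ and $\kappa\ge1$. The orders in Theorem 3 are therefore the worst-case orders for given $r$ and $\kappa$, whenever the failure ranges are nonempty.

**Remark.** The extra factor $r^{2/3}$ in (a) comes from smoothing too little. The factor $\kappa^{2/3}$ in (b) comes from tying the pruning threshold to the smoothing. If one takes $\beta=1$ and $\lambda\le1/(32\kappa\sqrt r)$, and prunes at squared norm $1/(4\kappa)$, then Theorem 2 gives the same conclusions for wide models from $O(dr)$ measurements.

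### 5.1 Fine-tuning phase: the error persists

**Theorem 4.** In the setting of Theorem 1, there are $\lambda_0,\eta_0>0$, depending only on $\alpha$ and the spectrum of $X_\star$, with the following property. If $\lambda\phi'(t)\le\lambda_0$, then with high probability gradient descent on $\mathcal L_{\rm emp}$ from $\widehat U$, with a fixed step size $\eta\le\eta_0$, drives $\mathcal L_{\rm emp}$ to zero at a linear rate. Every iterate has $\mathcal L_{\rm pop}\ge25\bar r$.

Under (4), the condition on $\lambda$ holds for all sufficiently large $k$. So the lower bound also applies to the final output of the pipeline.

## 6 Conclusion

Concavity of the penalty forces the columns to be orthogonal, which is what makes pruning work in [1]. It also makes a new column more expensive than an existing one, which can stabilize a model that has only memorized the data. The critical scale $t_\phi$ measures the resulting cost in samples.

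Our results concern the landscape, and we do not claim that a particular optimizer reaches the bad minima from a random start. The lower bound is asymptotic in $d$. The upper bound is for exact SOSPs of wide models with noiseless data.

# Supplementary material

Norms without subscripts are Euclidean or Frobenius, and $\Pi_W$ is the orthogonal projection onto $W$. We write $g(s)=\lambda\phi'(s)/2$.

## A Existence of bad local minima: Proof of Theorem 1

### A.1 Proof outline and the planted operator

We construct an operator $\mathcal A_0$ with a prescribed stationary point. Lemma 5 couples it to $\mathcal A$, and Lemma 6 shows that the point is nondegenerate. Lemma 7 transfers the point to $\mathcal A$, and Section A.5 adds the zero columns.

Besides the asymptotic operator norm of a GOE matrix, we use three facts.

- **(F1)** [12] A law with density $\ell$ with respect to the standard Gaussian measure $\gamma$ can be coupled to $\gamma$ with mean squared distance at most $2\int\ell\log\ell\,d\gamma$. By Jensen's inequality, this is at most $2\log\int\ell^2d\gamma$.
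- **(F2)** [13] Let $\Gamma$ be a standard Gaussian $p\times N$ matrix, let $\xi\sim\mathcal N(0,I_N)$, and let $\mathcal C$ be a closed set of unit vectors. With probability at least $1-e^{-s^2/2}$,
$$\min_{x\in\mathcal C}\|\Gamma x\|\ge\sqrt{p-1}-\mathbb E\max_{x\in\mathcal C}\langle\xi,x\rangle-s.$$
- **(F3)** [14, Ch. 7] For $D>2m$, an $m\times m$ corner $Q$ of a Haar orthogonal $D\times D$ matrix has density proportional to $\det(I-Q^TQ)^{(D-2m-1)/2}$ on $\{\|Q\|_{\rm op}<1\}$.

Condition on $y$, assuming the high probability event $|\|y\|^2/\bar r-1|\le d^{-1/4}$. All estimates below are uniform over such $y$, and over $\lambda,\phi$ satisfying (1) and (3). Constants in $O(\cdot)$ may depend on $\alpha$ and the spectrum of $X_\star$. Write $g=g(t)$ and $g_0=c_1t^3$, so that $0<g\le g_0$. Note that $m\ge25/c_1^2$ and
$$0<\epsilon:=\sqrt{m/\alpha}-1\le1/m\le t^2/25.\tag{5}$$

Let $\mathcal E$ be the space of symmetric matrices orthogonal to $X_\star$. We identify linear maps $\mathcal E\to\mathbb R^n$ with $\mathbb R^n\otimes\mathcal E$. Then $G=\sqrt n\,\mathcal A|_{\mathcal E}$ is standard Gaussian and independent of $y$.

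*The planted columns.* Let $V\in\mathbb R^{d\times m}$ be a uniformly random orthonormal frame in $\ker X_\star$. Put
$$U_0=\sqrt t\,V,\quad P=VV^T,\quad\hat P=P/\sqrt m,\quad T=\{VZ^T+ZV^T:Z\in\mathbb R^{d\times m}\}\subset\mathcal E.$$
Let $T_0$ be the orthogonal complement of $P$ in $T$. Then $N=\dim T=md-O(1)$.

*The planted residual.* Independently of $V$, let $\xi$ be a uniformly random unit vector in $y^\perp$, and put $w=\frac12y/\|y\|+\frac{\sqrt3}2\xi$. Let $\zeta$ be the smaller root of
$$g\zeta^2-\tfrac12\|y\|\zeta+tm=0.$$
The roots are real because $gtm\le25c_1t^2\bar r$. Moreover $0<\zeta\le4tm/\|y\|=(20+o(1))\sqrt m$. The vector $z=\zeta w$ satisfies
$$\langle z,y-gz\rangle=tm,\qquad\|y-gz\|\le\|y\|,\qquad0<\theta:=\langle z,y\rangle/\bar r\le50/t.\tag{6}$$

*The planted operator.* With $G'$ an independent standard Gaussian in $\mathbb R^n\otimes\mathcal E$, define
$$W=(\mathbb R^n\otimes\hat P)\oplus(w\otimes T_0),\qquad M=\frac{\sqrt n}{t\sqrt m}(y-gz)\otimes\hat P,\qquad G_0=M+\Pi_{W^\perp}G'.$$
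By (6), $\|M\|^2\le n/16$ for large $d$. Define $\mathcal A_0$ by $\mathcal A_0(X_\star)=y$ and $\mathcal A_0|_{\mathcal E}=G_0/\sqrt n$. Evaluating on $X_\star$, $P$, $T_0$ and $\mathcal E\cap T^\perp$ gives
$$\mathcal A_0(U_0U_0^T)=y-gz,\qquad\mathcal A_0^*(z)=P+\theta X_\star+B.\tag{7}$$
Here $B$ is $\zeta/\sqrt n$ times a standard Gaussian element of $\mathcal E\cap T^\perp$. That element is a GOE matrix on the orthogonal complement of $V$ with one Gaussian coordinate removed, so its operator norm is $(1+o(1))\sqrt{2d}$. Hence $BV=0$ and, with high probability,
$$\|B\|_{\rm op}\le30,\qquad\operatorname{tr}B=o(d),\qquad\lambda_{\max}(\mathcal A_0^*(z))\le80/t.\tag{8}$$
Given $(V,w)$, the matrix $B$ is independent of $\mathcal A_0|_T$.

### A.2 The planted operator is nearly Gaussian

**Lemma 5.** There is a coupling of $\mathcal A$ with $(V,w,\mathcal A_0)$ under which $\mathbb E\|\mathcal A-\mathcal A_0\|_{\rm op}^2=O(\log d/d)$.

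*Proof.* Let $\delta=1/d$ and
$$G_\delta=\sqrt{1-\delta}\,M+\sqrt\delta\,\Pi_WG'+\Pi_{W^\perp}G'.$$
Since $\dim W=O(d)$, we have $\mathbb E\|G_\delta-G_0\|^2=O(1)$. Let $\ell_{V,w}$ be the density of $G_\delta$ given $(V,w)$ with respect to $\gamma$, and let $\ell=\mathbb E\,\ell_{V,w}$. By (F1), it suffices to prove $\int\ell^2d\gamma\le d^{O(1)}$.

Take two independent copies of $(V,\xi)$, indexed by $1$ and $2$, so that $\int\ell^2d\gamma=\mathbb E\int\ell_1\ell_2\,d\gamma$. Let $s_1,\dots,s_m$ be the singular values of $V_1^TV_2$, and put
$$q=\langle\hat P_1,\hat P_2\rangle=\frac1m\sum_ls_l^2,\qquad\nu=\langle\xi_1,\xi_2\rangle,\qquad\rho=\langle w_1,w_2\rangle=\frac{1+3\nu}4.$$

*Step 1: a Gaussian formula.* Let $x_i=\sqrt{1-\delta}\,\Pi_{W_i}G+\sqrt\delta\,\chi_i$, where the $\chi_i$ are independent standard Gaussians on $W_i$. The law of $G$ given $x_i=M_i$ has density $\ell_i$. By Bayes' rule, $\int\ell_1\ell_2\,d\gamma$ is the joint density of $(x_1,x_2)$ at $(M_1,M_2)$, divided by the product of the marginal densities.

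Use principal vectors as bases of $W_1$ and $W_2$. Let $a_j,b_j$ be the coordinates of $M_1,M_2$, and let $\omega_j$ be $1-\delta$ times the $j$th principal cosine. Then
$$\int\ell_1\ell_2\,d\gamma=\prod_j(1-\omega_j^2)^{-1/2}\exp\left(\frac{2\omega_ja_jb_j-\omega_j^2(a_j^2+b_j^2)}{2(1-\omega_j^2)}\right).$$

*Step 2: the exponent.* Since $a_j^2+b_j^2\ge2a_jb_j$, the $j$th exponent is at most
$$\frac{\omega_ja_jb_j}{1+\omega_j}\le\omega_ja_jb_j+\omega_j^2|a_jb_j|.$$
By Cauchy–Schwarz, the sum over $j$ is at most $|\langle M_1,M_2\rangle|+\|\Pi_{W_2}M_1\|\,\|\Pi_{W_1}M_2\|$. The first term is at most $qn/16$. For the second, use $W_2\subset\mathbb R^n\otimes T_2$ and $\|\Pi_{T_2}\hat P_1\|^2\le2\|P_2\hat P_1\|^2=2q$, and the same with the indices exchanged. The total is at most $3qn/16$.

*Step 3: the determinant.* Let $E$ be the span of $V_1$ and $V_2$, which has dimension $2m$ almost surely. In the definition of $T_i$, split the columns of $Z$ into their components in $E$ and $E^\perp$. This splits $W_i$ into an inner and an outer part, and both inner parts are orthogonal to both outer parts.

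The principal cosines of the outer parts are $|\rho|s_l$, each with multiplicity $d-2m$. The inner parts have dimension $n+O(1)$ and contain $\mathbb R^n\otimes\hat P_i$. Their cross Gram matrix therefore differs from $qI_n\oplus0$ by a matrix of rank $O(1)$, so all but $O(1)$ of their cosines are at most $q$.

Every factor $(1-\omega_j^2)^{-1/2}$ is at most $\sqrt d$. With $n'=n-4$ and $d'=d-r-2m-1$, we obtain
$$\prod_j(1-\omega_j^2)^{-1/2}\le d^{O(1)}(1-q^2)^{-n'/2}\prod_l(1-\rho^2s_l^2)^{-d'/2}.$$

*Step 4: averaging.* By (F3), the independent variables $V_1^TV_2$ and $\nu$ have densities proportional to $\prod_l(1-s_l^2)^{d'/2}$ and $(1-\nu^2)^{n'/2}$. These functions are bounded below on balls of radius $d^{-1/2}$, so the normalizing factors are $d^{O(1)}$. Their domains have volume $O(1)$. It remains to bound
$$e^{3qn/16}\left(\frac{1-\nu^2}{1-q^2}\right)^{n'/2}\prod_l\left(\frac{1-s_l^2}{1-\rho^2s_l^2}\right)^{d'/2}.\tag{9}$$

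The function $x\mapsto\log\frac{1-x}{1-\rho^2x}$ is concave and nonpositive on $[0,1)$. Also $md'\ge n'$ for large $d$, because $m>\alpha$. So the product in (9) is at most $\big(\frac{1-q}{1-\rho^2q}\big)^{n'/2}$.

Next, $\rho^2\le(1+3\nu^2)/4$ gives $1-\rho^2q\ge(1-q/4)(1-\nu^2)$. Finally, $(1+q)(1-q/4)\ge1+q/2\ge e^{2q/5}$ on $[0,1]$. For large $d$, (9) is therefore at most
$$e^{3qn/16}\big[(1+q)(1-q/4)\big]^{-n'/2}\le e^{3qn/16-qn'/5}\le1.\qquad\blacksquare$$

### A.3 The planted point is nondegenerate

For $U\in\mathbb R^{d\times m}$, define the spectral version of the objective,
$$h(U)=\mathcal L_{\rm emp}(U)+\lambda\operatorname{tr}\phi(U^TU).$$
It is invariant under $U\mapsto UR$ for orthogonal $R$. We remove this symmetry by working in the subspace $\mathcal H=\{Z:V^TZ\text{ is symmetric}\}$, which contains $U_0$.

To get estimates that are uniform as $\lambda\to0$, write $h(U)/(2g)=\max_v\Lambda(U,v)$, where
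$$\Lambda(U,v)=\frac{\operatorname{tr}\phi(U^TU)}{\phi'(t)}+\langle v,y-\mathcal A(UU^T)\rangle-\frac g2\|v\|^2.$$
Let $\Lambda_0$ be the same function with $\mathcal A_0$ in place of $\mathcal A$. By (7), $\nabla\Lambda_0(U_0,z)=0$. Let $\mathcal Q$ be the Hessian of $\Lambda_0$ in $U\in\mathcal H$ at this point. Define $\mathcal J:\mathcal H\to\mathbb R^n$ by $\mathcal JZ=\mathcal A_0(U_0Z^T+ZU_0^T)$.

**Lemma 6.** There is $\mu>0$, depending only on $\alpha$ and the spectrum of $X_\star$, such that with high probability
$$\mathcal Q+g_0^{-1}\mathcal J^*\mathcal J\succeq\mu I,\qquad\|\mathcal J^*v\|\ge\mu\|v\|\quad\text{for all }v\in\mathbb R^n.$$

*Proof.* Condition on $V$, $w$ and a matrix $B$ satisfying (8). Write $Z\in\mathcal H$ as $Z=\frac12VK+\frac1{\sqrt2}Y$, with $K$ symmetric and $V^TY=0$. Then $H=VZ^T+ZV^T$ has $\|H\|^2=\|K\|^2+\|Y\|^2$, and $\mathcal JZ=\sqrt t\,\mathcal A_0(H)$.

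Since $(U_0+sZ)^T(U_0+sZ)=tI+s\sqrt tK+s^2Z^TZ$, equation (7) gives
$$\langle Z,\mathcal QZ\rangle=\|Y\|^2+\frac{t\phi''(t)}{\phi'(t)}\|K\|^2-\langle Y,(\theta X_\star+B)Y\rangle.$$

Put $b=\|\Pi_{w^\perp}y\|/(t\sqrt m)=\sqrt3/10+o(1)$. Let $\widetilde K$ be $K$ with its component along $I_m$ multiplied by $b$, and let $x=(\widetilde K,Y)$, a vector in a space of dimension $N$. Then $\|K\|^2\le34\|\widetilde K\|^2$, and $\|x\|$, $\|H\|$, $\|Z\|$ agree up to absolute factors.

Let $\Pi_\star$ project onto the range of $X_\star$. Define $\Pi x=(\widetilde K,\Pi_\star Y)$, a projection of rank $O(1)$, and $\mathcal Bx=(0,BY)$. By (1) and (6),
$$\langle Z,\mathcal QZ\rangle\ge\|x\|^2-\frac{50}t\|\Pi x\|^2-\langle x,\mathcal Bx\rangle.\tag{10}$$

Write $\Pi_{w^\perp}\mathcal A_0(H)=Jx$. The $(n-1)\times N$ matrix $J$ has one fixed unit column, and its other entries are independent $\mathcal N(0,1/n)$. Multiplying on the left by an independent Haar matrix preserves $\|Jx\|$. It also brings $J$ within $o(1)$, in operator norm, of a matrix whose entries are all independent $\mathcal N(0,1/n)$.

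Thus (F2) has the following consequence. Let $e$ be a uniformly random unit vector, and suppose $\max_{x\in\mathcal C}\langle x,e\rangle\le1-a+o(1)$ in probability. Then with high probability
$$\min_{x\in\mathcal C}\|Jx\|\ge1-(1+\epsilon)(1-a)-o(1)\ge a-\epsilon-o(1).\tag{11}$$
We apply this to two kinds of sets of unit vectors.

*The signal directions.* For $\mathcal C=\{\|\Pi x\|^2\ge s\}$ we may take $a=s/2$, because $\|\Pi e\|=o(1)$. Use (11) at the finitely many levels $s=2^jt/200\le1$ with $j\ge0$. By (5), it gives $\|Jx\|\ge s/4$ at each level. Hence $\|Jx\|\ge\|\Pi x\|^2/8$ whenever $\|\Pi x\|^2\ge t/200$. For every unit $x$, it follows that
$$\frac{50}t\|\Pi x\|^2\le\frac14+\frac{64\cdot10^4}{t^2}\|Jx\|^2.$$

*The noise directions.* Let $\mathcal C=\{\langle x,\mathcal Bx\rangle\ge1/4\}$. By (8), $\langle e,\mathcal Be\rangle=o(1)$, and this quadratic form is $60$-Lipschitz on the sphere. So $\|x-e\|\ge1/240-o(1)$ on $\mathcal C$, and we may take $a=240^{-2}/2$. For small $c_1$, (11) gives $\|Jx\|\ge a/2$ on $\mathcal C$. For every unit $x$, it follows that
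$$\langle x,\mathcal Bx\rangle\le\frac14+\frac{120}{a^2}\|Jx\|^2.$$

Now $\|\mathcal JZ\|^2/g_0\ge\|Jx\|^2/(c_1t^2)$. For a small absolute $c_1$, the last two displays and (10) give
$$\langle Z,\mathcal QZ\rangle+\|\mathcal JZ\|^2/g_0\ge\|x\|^2/2.$$
This proves the first claim.

For the second, write $v=v_1w+v'$ with $v'\perp w$. Apply (F2) to the transpose of the Gaussian block $T_0\to w^\perp$. It shows that the $T_0$ component of $\mathcal A_0^*(v)$ has norm at least $(\epsilon-o(1))\|v'\|$, for all $v$ at once. The $\hat P$ component is $\langle v,y-gz\rangle/(t\sqrt m)$. By (6), its absolute value is at least $|v_1|/21-\|v'\|$. Together these bound $\|\Pi_T\mathcal A_0^*(v)\|$ below by a positive constant times $\|v\|$. $\blacksquare$

### A.4 Transfer to the Gaussian operator

**Lemma 7.** Under the coupling of Lemma 5, with high probability $h$ has a local minimizer $\widehat U$ such that
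$$\|\widehat U-U_0\|=o(1),\qquad y-\mathcal A(\widehat U\widehat U^T)=g\hat z\quad\text{with}\quad\|\hat z-z\|=o(1).$$

*Proof.* Since $\alpha$ is large, RIP of order one holds with high probability. It implies $\|\mathcal A(H)\|\le2\|H\|_*$, where $\|\cdot\|_*$ is the nuclear norm, and $\|\mathcal A^*(v)\|_{\rm op}\le2\|v\|$.

By (1), the first three derivatives of $\phi/\phi'(t)$ are $O(1)$ on $[t/2,2t]$. The divided difference formulas for matrix functions give the same bound for the associated trace function on $m\times m$ matrices. Hence the second and third derivatives of $\Lambda$ are $O(1)$ on a ball of fixed radius about $(U_0,z)$. By Lemma 5, at the center of this ball,
$$\|\nabla\Lambda\|=o(1),\qquad\|\nabla^2\Lambda-\nabla^2\Lambda_0\|_{\rm op}=o(1).$$

We claim that $\nabla^2\Lambda_0(U_0,z)$ has an inverse of norm $O(1)$ on $\mathcal H\times\mathbb R^n$, uniformly in $g\in(0,g_0]$. Suppose $\mathcal QZ-\mathcal J^*v=a_1$ and $\mathcal JZ+gv=a_2$. Then
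$$\langle Z,\mathcal QZ\rangle=\langle Z,a_1\rangle+\langle a_2,v\rangle-g\|v\|^2,$$
$$\|\mathcal JZ\|^2/g_0\le\|a_2\|^2/g_0+2\|a_2\|\|v\|+g\|v\|^2.$$
Adding these and using Lemma 6 gives
$$\mu\|Z\|^2\le\|Z\|\|a_1\|+3\|a_2\|\|v\|+\|a_2\|^2/g_0.$$
Lemma 6 also gives $\mu\|v\|\le\|\mathcal Q\|_{\rm op}\|Z\|+\|a_1\|$. Therefore $\|Z\|+\|v\|=O(\|a_1\|+\|a_2\|)$, as claimed.

It follows that $p\mapsto p-[\nabla^2\Lambda(U_0,z)]^{-1}\nabla\Lambda(p)$ is a contraction of a ball of radius $o(1)$ about $(U_0,z)$ in $\mathcal H\times\mathbb R^n$. Its fixed point $(\widehat U,\hat z)$ is a critical point of $\Lambda$ on that space. Stationarity in $v$ gives the formula for the residual.

Stationarity in $U$ then says that $\widehat U$ is critical for $h|_{\mathcal H}$. The Hessian of $h/(2g)$ on $\mathcal H$ at this point is $\widehat{\mathcal Q}+g^{-1}\widehat{\mathcal J}^*\widehat{\mathcal J}$, where $\widehat{\mathcal Q}$ and $\widehat{\mathcal J}$ are within $o(1)$ of $\mathcal Q$ and $\mathcal J$. We have
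$$\widehat{\mathcal Q}+g^{-1}\widehat{\mathcal J}^*\widehat{\mathcal J}\succeq\widehat{\mathcal Q}+g_0^{-1}\widehat{\mathcal J}^*\widehat{\mathcal J}\succeq(\mu/2)I,$$
so $\widehat U$ is a local minimizer on $\mathcal H$.

Finally, $V^T\widehat U\succ0$. The polar decomposition of $V^TU$ therefore rotates every $U$ near $\widehat U$ to a point of $\mathcal H$ near $\widehat U$, without changing $h$. So $\widehat U$ is a local minimizer on $\mathbb R^{d\times m}$. $\blacksquare$

### A.5 Adding the zero columns

Rotate $\widehat U$ on the right so that its columns are orthogonal. It remains a local minimizer of $h$. Parts 2 and 3 of Theorem 1 follow from Lemma 7, using $\|\hat z\|\le21\sqrt m$ and $t^2m=25\bar r$.

For part 1, concavity gives $\sum_i\phi(\|u_i\|^2)\ge\operatorname{tr}\phi(U^TU)$, with equality for orthogonal columns. This is the standard link between column penalties and spectral penalties; see [15]. Put $S(U)=\mathcal A^*(y-\mathcal A(UU^T))$. For any additional columns $v_1,\dots,v_{k-m}$, expanding the square gives
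$$f([U,v_1,\dots,v_{k-m}])\ge h(U)+\sum_j\Big(\lambda\phi(\|v_j\|^2)-2\lambda_{\max}(S(U))\|v_j\|^2\Big).\tag{12}$$

We have $S(\widehat U)=g\mathcal A^*(\hat z)$ and $\|\mathcal A^*(\hat z)-\mathcal A_0^*(z)\|_{\rm op}=o(1)$. So (8) gives
$$2\lambda_{\max}(S(\widehat U))\le81\lambda\phi'(t)/t<\lambda\phi'(0).$$
The last inequality is trivial if $\phi'(0)=\infty$. Otherwise it follows from $\phi'(t)\le\phi'(t_\phi)=t_\phi\phi'(0)\le c_1t\phi'(0)$.

Since $\phi(s)/s\to\phi'(0)$ as $s\to0$, every summand in (12) is nonnegative near $[\widehat U,0]$. Thus $f\ge h(\widehat U)=f([\widehat U,0])$ in a neighborhood of that point. $\blacksquare$

## B Stationary points of wide models: Proof of Theorem 2

Write $X=UU^T$, $S=\mathcal A^*(y-\mathcal A(X))$ and $t_i=\|u_i\|^2$, ordered so that $t_1\ge\dots\ge t_k$. Put $\tau=g(0)$. An SOSP satisfies $Su_i=g(t_i)u_i$ and, for every $Z=[z_1,\dots,z_k]$,
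$$\|\mathcal A(UZ^T+ZU^T)\|^2-2\langle S,ZZ^T\rangle+2\sum_i\Big(g(t_i)\|z_i\|^2+\lambda\phi''(t_i)\langle u_i,z_i\rangle^2\Big)\ge0.\tag{13}$$

The first lemma is the exact form of an observation in [1].

**Lemma 8.** Every SOSP has orthogonal columns.

*Proof.* Suppose $\langle u_i,u_j\rangle\ne0$ with $i\ne j$. Symmetry of $S$ gives $g(t_i)=g(t_j)$, so $t_i=t_j$. Take $z_i=u_j$, $z_j=-u_i$ and all other columns zero. The left side of (13) equals $4\lambda\phi''(t_i)\langle u_i,u_j\rangle^2<0$, a contradiction. $\blacksquare$

The next lemma uses large width in the same spirit as [16].

**Lemma 9.** The points considered in Theorem 2 satisfy $S\preceq4\tau I$.

*Proof.* First, $t_k\le9$. This is clear if $\|U\|_{\rm op}\le3$. For a global minimizer, comparison with an orthogonal factorization of $X_\star$ gives $k\phi(t_k)\le r\phi(1)$, so $t_k\le1$.

Taking $Z=ve_k^T$ in (13) and using RIP gives $S\preceq(g(t_k)+3t_k)I$. It therefore suffices to show $t_k\le\tau$. If $k>d$, then $t_k=0$ by Lemma 8.

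Otherwise, suppose $t_k>\tau$. We have $\langle S,X_\star-X\rangle=\|\mathcal A(X-X_\star)\|^2\ge0$, and $sg(s)$ is nondecreasing. Hence
$$k\,t_kg(t_k)\le\langle S,X\rangle\le\langle S,X_\star\rangle\le r\,(g(t_k)+3t_k).$$
This gives $k/r\le1/t_k+3/g(t_k)\le4/g(9)\le72/(\lambda\phi'(1))$, contrary to the hypothesis. $\blacksquare$

*Proof of Theorem 2.* Let $\Delta=X-X_\star$ and $D=\|\Delta\|_F$. Let $\bar S$ agree with $S$ on the range of $X$ and equal $4\tau I$ on its kernel. Then $S\preceq\bar S$ and $0\preceq\bar S\preceq4\tau I$. Also $\bar SX=SX$ is positive semidefinite, with nonzero eigenvalues $t_ig(t_i)$. With $\Pi_\star$ the projection onto the range of $X_\star$,
$$\|\mathcal A(\Delta)\|^2\le\langle\bar S,X_\star-X\rangle=\operatorname{tr}\big(\bar S(X_\star-X)\Pi_\star\big)-\operatorname{tr}\big(\bar SX(I-\Pi_\star)\big).$$

The first trace is at most $4\tau\sqrt rD$ by Cauchy–Schwarz. It is also at most $\operatorname{tr}(\bar SX_\star)\le4\tau r$. By Ky Fan's principle, the second trace is at least $\sum_{i>r}t_ig(t_i)$. Therefore
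$$\|\mathcal A(\Delta)\|^2+\sum_{i>r}t_ig(t_i)\le4\tau\min\{r,\sqrt rD\}.\tag{14}$$

Recall that $g(t_\phi)=\tau t_\phi$. Each index $i>r$ with $t_i>t_\phi$ contributes at least $\tau t_\phi^2$ to the sum in (14). So there are at most $4r/t_\phi^2$ such indices.

Let $R$ be the sum of $u_iu_i^T$ over the other indices $i>r$. These have $g(t_i)\ge\tau t_\phi$, so
$$\operatorname{tr}R\le4\sqrt rD/t_\phi,\qquad\operatorname{rank}(\Delta-R)\le6r/t_\phi^2.$$

We finish with the usual block decomposition [2]. Split $R$ into blocks $R_1,R_2,\dots$ of $s=\lceil1600r/t_\phi^2\rceil$ eigenvalues, in decreasing order. Then
$$\sum_{j\ge2}\|R_j\|_F\le\operatorname{tr}R/\sqrt s\le D/10.$$
Apply RIP to $\Delta-\sum_{j\ge2}R_j$ and to each $R_j$. This gives
$$\|\mathcal A(\Delta)\|\ge0.9\sqrt{1/2}\,D-0.1\sqrt{3/2}\,D\ge D/2.$$
By (14), $D\le16\tau\sqrt r=8\lambda\phi'(0)\sqrt r$. $\blacksquare$

## C Thresholds for the group Lasso: Proof of Theorem 3

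*Success.* In both parts, the hypotheses give $\beta\le1/(16\kappa)$ and $\lambda\le\beta^{3/2}/(2\sqrt r)$. Since $\phi_\beta'(1)\ge1/3$, they also give the width condition of Theorem 2. By (2), its RIP condition holds with high probability. Thus every bounded SOSP and every global minimizer has
$$D\le8\lambda\sqrt{r/\beta}\le4\beta.$$
A global minimizer exists by coercivity, and this bound shows that it has $\|U\|_{\rm op}\le3$.

The columns are orthogonal, so Weyl's inequality gives $t_{r+1}\le4\beta<1/\kappa-4\beta\le t_r$. Exactly $r$ columns survive. They form a best rank-$r$ approximation of $UU^T$, so the pruned error is at most $2D\le1/(2\kappa)$.

*Failure in (a).* We check (3), using $\phi_\beta'(t)\le t^{-1/2}$. The condition $\alpha\ge Cr$ makes $t$ small. Since $\bar r\ge r/2$,
$$t\ge\sqrt{r/\alpha}\ge c^{-1/2}(r\kappa)^{-1/3}.$$
By (2), this gives $t_\phi\le\beta^{1/3}\le\sqrt c\,t$. Also $k\ge m$ gives $k^{-1/2}\le t/\sqrt r$, so $\lambda\le c_\lambda t/(r\kappa)\le c_\lambda c^{3/2}t^4$.

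For small $c$, condition (3) holds and $t\ge8\beta$. The minimizer from Theorem 1 is then a bounded SOSP, and all $m>r$ of its nonzero columns survive pruning.

*Failure in (b).* Here $t\ge c^{-1/2}\kappa^{-1/3}$. If $\beta\le1/\kappa$ and $\lambda\le31\kappa^{-3/2}$, then $t_\phi\le\beta^{1/3}\le\sqrt c\,t$ and $\lambda\le31c^{9/4}t^{9/2}$. Theorem 1 applies as before.

It remains to show that the guarantee forces these two bounds on $\beta$ and $\lambda$, on the high probability event of RIP of order one. Take an SOSP at which the conclusions hold, and let $u$ be its shortest surviving column. By Lemma 8, $s=\|u\|^2$ is the $r$th eigenvalue of $U_{\rm prune}U_{\rm prune}^T$. Hence
$$4\beta<s\le3/(2\kappa).$$
In (13), let $Z$ have $u$ in the corresponding column and zeros elsewhere. This gives $\lambda|\phi_\beta''(s)|\le3$. Since $|\phi_\beta''(s)|\ge\frac14(s+\beta)^{-3/2}$,
$$\lambda\le12\,(15/8)^{3/2}\kappa^{-3/2}\le31\kappa^{-3/2}.\qquad\blacksquare$$

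## D Fine-tuning from a bad minimum: Proof of Theorem 4

Gradient descent on $\mathcal L_{\rm emp}$ commutes with rotations on the right, so we may start from the point $\widehat U=U_0+o(1)$ of Lemma 7. By Lemmas 5 and 6 and the bound $\|\mathcal A(H)\|\le2\|H\|_*$, there is a fixed radius $\varrho>0$ such that, on the ball of that radius about $U_0$:

- the Jacobian $\mathcal J_U$ of $U\mapsto\mathcal A(UU^T)$ satisfies $\frac\mu2\|v\|\le\|\mathcal J_U^*v\|\le O(1)\|v\|$ for all $v$;
- $\nabla\mathcal L_{\rm emp}$ is Lipschitz with a fixed constant $1/\eta_0$;
- $\mathcal L_{\rm pop}\ge25\bar r$.

In particular, $\mu\sqrt{\mathcal L_{\rm emp}}\le\|\nabla\mathcal L_{\rm emp}\|\le O(\sqrt{\mathcal L_{\rm emp}})$ on the ball. A step $U\mapsto U^+$ inside the ball lowers the loss by at least $\frac\eta2\|\nabla\mathcal L_{\rm emp}(U)\|^2$. Therefore
$$\mathcal L_{\rm emp}(U^+)\le\Big(1-\frac{\eta\mu^2}2\Big)\mathcal L_{\rm emp}(U),\qquad\sqrt{\mathcal L_{\rm emp}(U)}-\sqrt{\mathcal L_{\rm emp}(U^+)}\ge\frac\mu4\|U^+-U\|.$$

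Initially $\mathcal L_{\rm emp}\le111m\lambda_0^2$. Choose $\lambda_0$ so small that $4\sqrt{111m}\,\lambda_0/\mu\le\varrho/4$, and that any step taken in the ball at this loss or below has length at most $\varrho/4$. By induction, the total path length stays at most $\varrho/4$ and the iterates never leave the ball. Both claims follow. $\blacksquare$
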